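# Stable Gradient Descent Needs $K^{3/2}$ Iterations for Logistic Regression, Whatever the Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much stable gradient descent can gain from variable learning rates on logistic regression. Axiotis and Sviridenko reach loss $(1+\delta)f(x^*)+\varepsilon$ in $O(K^2(\delta^{-1}+\log(f(x^0)/\varepsilon)))$ iterations, where $K=\|x^0-x^*\|$. We show that about $K^{3/2}\delta^{-1/2}$ iterations are necessary when gradients carry a polynomially small relative error. This holds for every learning rate sequence that takes steps of bounded length, and for every adaptive or randomized rule that avoids large loss spikes. The hard instances are separable and have polylogarithmic dimension. An explicit rule matches the bound up to an arbitrarily small power of $K/\delta$.

## 1 Introduction

Gradient descent on the logistic loss is much faster when its learning rate is allowed to vary. Axiotis and Sviridenko [AS23] explain this by two properties of the loss. *Second order robustness* says that the Hessian changes little within a ball of constant radius. *Multiplicative smoothness* says that the Hessian is bounded by the loss. Their method keeps every step inside such a ball and uses a learning rate of order $1/f(x^t)$. For examples of norm at most $1$ and any $x^*$ within distance $K\ge1$ of $x^0$, their Theorem 5.2 gives

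$$f(x)\le(1+\delta)f(x^*)+\varepsilon \tag{1}$$

after $O(K^2(\delta^{-1}+\log(f(x^0)/\varepsilon)))$ iterations. We ask how far better learning rates can lower this bound.

On data with margin $\gamma$, large constant rates [WBTY24] and increasing rates [KMM+26] improve the dependence on $\varepsilon$. Large adaptive rates remove it for an averaged iterate, after $\gamma^{-2}$ steps [ZWLB25]. That bound is optimal when the number of examples is exponential in $\gamma^{-2}$. Momentum, on the other hand, makes the dependence on $K$ linear [Lob26].

A separate line of work accelerates gradient descent by occasional long steps. Chebyshev schedules do this optimally for quadratics [You53, LF71, AGZ21], and have also been used for nonconvex problems [LZZ26]. For smooth convex functions, the silver schedule [AP23] is optimal among predetermined schedules [MC26, YL26, JH26]. These lower bounds do not cover rules that read the loss or the gradient, and adaptive rules can be faster [Ada26]. The general oracle bounds [NY83, Lob26] do cover such rules. However, they also apply to momentum, so they are at most linear in $K$.

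**Our work.** We show that the answer lies at the geometric mean of the two bounds in $K$, at $K^{3/2}\delta^{-1/2}$. The method of [AS23] has two stability properties: its steps are short, and its loss never increases. Keeping either one, even in a much weaker form, forces the lower bound.

- If steps have length at most $1$, the bound holds even for learning rates chosen with full knowledge of the data (Theorem 4.1).
- If steps are unrestricted, it holds for every black-box rule whose loss stays within a polynomial factor of its initial value (Theorem 4.2).
- A single rule with short steps and no spikes attains the bound (Theorem 5.1).

**Table 1.** Iterations needed for (1), omitting logarithms. Our bounds also omit arbitrarily small powers of $K/\delta$. The silver and momentum rows take $x^*$ to be a minimizer.

| Method | Learning rates only | Iterations |
|---|---|---|
| [AS23] | Yes | $K^2/\delta$ |
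| Silver schedule [AP23], if $f(x^*)=\Omega(m)$ | Yes | $K^{1.573}\delta^{-0.787}$ |
| This paper, lower and upper bound | Yes | $K^{3/2}\delta^{-1/2}$ |
| Momentum [Lob26] | No | $K\delta^{-1/2}$ |

The exponent has a simple explanation. Along a valley of slope $\delta/K$, advancing by one unit takes a total learning rate of $K/\delta$. Keeping the directions across the valley under control then costs about $\sqrt{K/\delta}$ steps. A stable method must pay this price $K$ times.

Logarithmic potentials are a classical tool for polynomial iterations, and appear in optimization in [KMS+22, AP24]. The idea that rounding prevents an isolated eigenvalue from being removed for good goes back to the analysis of Lanczos methods [Gre89]. Our schedule combines Chebyshev steps with recursive interleaving as in [KMS+22], and its analysis uses the Taylor estimates of [Bac10].

## 2 Preliminaries

**Notation.** Norms are Euclidean, and $\|u\|_H^2=u^\top Hu$. We write $\ell(z)=\ln(1+e^{-z})$ and $\sigma(z)=1/(1+e^{-z})$. An instance is a matrix $A\in\mathbb R^{m\times n}$ whose rows have norm at most $1$, with the labels absorbed into the rows. Its loss is $f(x)=\sum_i\ell((Ax)_i)$.

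**Smoothness.** We have $|\ell'''|\le\ell''=\sigma'\le|\ell'|\le\ell$. Hence

$$\|\nabla f(x)\|\le f(x),\qquad \nabla^2f(x)\preceq f(x)I. \tag{2}$$

Also $|\ell'(z+t)-\ell'(z)-\ell''(z)t|\le\ell''(z)t^2$ for $|t|\le1$. With $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $\|u\|\le1$, summing and integrating gives

$$\|\nabla f(x+u)-g-Hu\|\le\|u\|_H^2,\qquad \left|f(x+u)-f(x)-\langle g,u\rangle-\tfrac12\|u\|_H^2\right|\le\|u\|\,\|u\|_H^2. \tag{3}$$

**Parameters.** Fix any $\nu\in(0,1/2)$ and $b\ge3$. Throughout, $K$ is sufficiently large in terms of $\nu$ and $b$, and $\exp(-K^{1/4})\le\delta\le1$. We put

$$Q=K/\delta,\qquad\omega=Q^{-b},\qquad\alpha=(1-\nu)/2.$$

Thus $\ln^3Q=o(K)$. Constants, including those in $O(\cdot)$, may depend on $\nu$ and $b$.

The hard instances use $\gamma=20/Q$. Since $|\ell'|\ge\ell/2$ on $[0,\infty)$,

$$\ell(\gamma u)\ge(1+5\delta)\,\ell(\gamma K)\qquad\text{for }0\le u\le K/2. \tag{4}$$

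**Oracles and rules.** An *$\omega$-accurate oracle* is a map $x\mapsto(\tilde f(x),\tilde g(x))$ with

$$|\tilde f-f|\le\omega f,\qquad\|\tilde g-\nabla f\|\le\omega\|\nabla f\|.$$

This corresponds to $O(\log Q)$ bits of precision. Gradient descent is the iteration $x^{t+1}=x^t-\eta_t\tilde g(x^t)$ with $\eta_t\ge0$.

A *rule* chooses $\eta_t$ from the parameters, the iterates $x^0,\dots,x^t$, the oracle's answers at those iterates, and private randomness. Its computation is unrestricted.

**Definition 2.1 (Stable rule).** A rule is *stable* if, for every instance, starting point and $\omega$-accurate oracle, with probability at least $0.9$ it keeps $f(x^t)\le Q^bf(x^0)$ for all $t$.

## 3 Learning Rate Analysis via a Logarithmic Potential

A step with learning rate $h$ multiplies a coordinate of curvature $\lambda$ by $1-h\lambda$. We average the logarithm of this factor over curvatures, using the standard integral

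$$I_\alpha:=\int_0^\infty\ln|1-y|\,y^{-1-\alpha}\,dy=\frac\pi\alpha\cot(\pi\alpha)>0. \tag{5}$$

It follows that for every $h\ge0$,

$$\int_0^1\ln|1-h\lambda|\,\lambda^{-1-\alpha}\,d\lambda=h^\alpha\int_0^h\ln|1-y|\,y^{-1-\alpha}\,dy\ \ge\ \tfrac12I_\alpha h^\alpha-O(1). \tag{6}$$

So a long step raises the average by $\Omega(h^\alpha)$, and no step lowers it by more than a constant.

**Exact gradients.** This already gives the lower bound for the function class in Theorem 5.2 of [AS23], with no oracle errors.

**Proposition 3.1.** *There are a convex, $2$-second order robust and $1$-multiplicatively smooth function $F$, and points with $\|x^0-x^*\|\le K+1$, with the following property. Every run of exact gradient descent from $x^0$ with steps of length at most $1$ has $F(x^t)>(1+2\delta)F(x^*)$ for all $t\le KQ^{1/2-\nu}$.*

*Proof.* Let $d=\lceil4Q^4\rceil$ and

$$F(u,v)=1+\frac{\ell(\gamma u)}{\ell(20)}+\frac12\sum_{j=1}^d\frac jd\,v_j^2,\qquad x^0=(0,d^{-1/2}\mathbf 1),\qquad x^*=(K,0).$$

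The Hessian is at most $F\cdot I$, and changes by a factor of at most $2$ within distance $1/2$. These are the two required properties.

Let $T$ be the first time that $u\ge K/2$. By (4), it suffices to bound $T$ from below, and we may assume $T\le Q^2$. Before time $T$ we have $-\partial_uF=\Theta(1/Q)$. Hence $\eta_t\le CQ$ and $\sum_{t<T}\eta_t=\Omega(KQ)$, which imply $\sum_{t<T}\eta_t^\alpha=\Omega(KQ^\alpha)$.

Let $P(\lambda)=\prod_{t<T}(1-\eta_t\lambda)$. Since $\|v^T\|\le1+T$, we have $|P(j/d)|\le(1+T)\sqrt d$. Markov's polynomial inequality, $\max|P'|\le2T^2\max|P|$ on $[0,1]$, extends this bound to the whole interval at the cost of a factor $2$. Also $|P|\le1$ on $[0,1/(CQ)]$. Summing (6) over the steps gives

$$\Omega(KQ^\alpha)-O(T)\le\int_0^1\ln|P(\lambda)|\,\lambda^{-1-\alpha}d\lambda=O(Q^\alpha\ln Q).$$

Therefore $T=\Omega(KQ^\alpha)$. ∎

**Few curvatures.** The Hessian of a logistic loss has trace at most $f$, so it cannot have this many large eigenvalues. The next lemma needs only polylogarithmically many, provided each coordinate has a bounded range on the logarithmic scale. It also allows for some nonlinearity.

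**Lemma 3.2 (Cost of long steps).** *For every $S\ge1$ there is a constant $C$ such that the following holds. Let $B\ge1$, $q\ge CB$, $d=\lceil q\ln Q\rceil$ and $\lambda_j=e^{-j/q}$. Suppose that $h_t\ge0$ and $\phi_j^t\in[0,B]$ satisfy*

$$\phi_j^{t+1}\ge\phi_j^t+\ln|1-h_t\lambda_js_j^t|\qquad(1\le j\le d,\ 0\le t<T). \tag{7}$$

*Suppose also that $s_j^t\in(0,S]$, and that $|\ln s_j^t|\le1/q$ whenever $h_t\ge q^3$ and $h_t\lambda_j\ge1/q$. Then*

$$\sum_{t<T:\ h_t\le Q}h_t^\alpha=O\big(B(q^{3/2}T+Q^\alpha)\big).$$

*Proof.* The potential $\Phi^t=\frac1q\sum_{j\le d}\lambda_j^{-\alpha}\phi_j^t$ lies between $0$ and $O(BQ^\alpha)$. We bound its change in one step, dropping the index $t$.

*Case 1: $h<q^3$.* The indices with $\lambda_j\ge1/(2Sq^3)$ have total weight $O(q^{3\alpha})$, and each loses at most $B$. Every other index loses at most $2Sq^3\lambda_j$, for a weighted total of $O(q^{3\alpha})$. So $\Delta\Phi\ge-O(Bq^{3/2})$. Note also that $h^\alpha\le q^{3/2}$.

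*Case 2: $h\ge q^3$ and $h\lambda_{d+1}>2$.* Then $h>Q$. Moreover $h\lambda_js_j>2$ for every $j\le d$, so $\Delta\Phi\ge0$.

*Case 3: $h\ge q^3$ and $h\lambda_{d+1}\le2$.* Put $w_j=\ln h-j/q$ and $G(w)=\ln|1-e^w|$, and set $s_j=1$ for $j>d$. The terms with $j>d$ in the following sum are nonpositive, so

$$h^{-\alpha}\Delta\Phi\ \ge\ \frac1q\sum_{j\ge1}e^{-\alpha w_j}\max\{G(w_j+\ln s_j),-B\}.$$

In the terms with $h\lambda_j<1/q$, replace $s_j$ by $1$. This changes the right side by $O(q^{\alpha-1})$. Now $|\ln s_j|\le1/q$ for all $j$. At most five terms have $|w_j|\le2/q$, and they contribute at least $-O(B/q)$.

The function $G$ decreases on $(-\infty,0)$ and increases on $(0,\infty)$. If $w_j<-2/q$, then $G(w_j+\ln s_j)\ge G(w)$ for $w\in[w_j+1/q,w_j+2/q]$. If $w_j>2/q$, the same holds for $w\in[w_j-2/q,w_j-1/q]$. These intervals tile $(-\infty,\ln h-2/q]$, except for a subinterval of $[-1/q,1/q]$, where $G<0$. On the $j$th interval, $e^{-\alpha w_j}=(1+O(1/q))e^{-\alpha w}$. Since $e^{-\alpha w}G(w)$ is absolutely integrable,

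$$h^{-\alpha}\Delta\Phi\ge\int_{-\infty}^{\ln h-2/q}e^{-\alpha w}G(w)\,dw-O(B/q+q^{\alpha-1}).$$

By (5) and $h\ge q^3$, this is at least $I_\alpha/2$ when $C$ is large.

Summing the three cases over $t$ proves the lemma. ∎

## 4 Lower bounds for logistic regression

Our first instance is a valley with margin $\gamma$ along its axis and one pair of examples for each curvature. Its oracle is exact, except that it rounds tiny gradient entries away from zero. This supplies the bounded range that Lemma 3.2 needs. Both theorems of this section are proved in Appendix A.

**Theorem 4.1 (Short steps).** *There are an instance with $m,n=O(\log^2Q)$ and margin $20/Q$, a point $x^*$ with $\|x^*\|=K$ and $f(x^*)=m\,\ell(20\delta)$, and an $\omega$-accurate oracle with the following property. Every run from $x^0=0$ with steps of length at most $1$ satisfies*

$$f(x^t)>(1+2\delta)f(x^*)\qquad\text{for all }t\le Q^{-\nu}K^{3/2}\delta^{-1/2}.$$

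In particular, (1) fails for every $\varepsilon\le\delta f(x^*)$. The theorem places no restriction on how the learning rates are found.

Removing the bound on the step length takes two more ideas. First, a long step can run into examples whose influence on the gradient was too small to see. A stable rule must therefore cover much of the valley in short advances. Second, large moves across the valley could saturate the logistic function and so defeat Lemma 3.2. We prevent this by adding up shifted logistic functions, whose sum is almost quadratic on a very wide interval.

**Theorem 4.2 (No loss spikes).** *There are a separable instance with $n=O(\log^2Q)$ and $m=Q^{O(1)}$, points with $\|x^0-x^*\|=K$, and an $\omega$-accurate oracle with the following property. For every stable rule, with probability at least $1/2$,*

$$f(x^t)>(1+2\delta)f(x^*)\qquad\text{for all }t\le Q^{-\nu}K^{3/2}\delta^{-1/2}.$$

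Here the starting point has norm $Q^{O(1)}$. Theorem 5.2 of [AS23] likewise allows an arbitrary starting point.

Two cases remain open. One is logistic regression with exact gradients. The other is methods that take long steps and also either accept huge spikes or evaluate trial points, as a line search does.

## 5 A matching learning rate rule

We now construct learning rates that meet the lower bounds. For a large constant integer $k$, let

$$p=\lceil2\log_2k\rceil+2,\qquad c_i=\sin^{-2}(\pi i/k)\quad(1\le i<k),\qquad\Lambda=kp+\frac{k^2-1}3,\qquad\tau_j=\Lambda^j.$$

Define blocks of steps by $\mathcal S_0=(1)$ and

$$\mathcal S_{j+1}=\big(\mathcal S_j^p,\ c_1\tau_j,\ \mathcal S_j^p,\ c_2\tau_j,\ \dots,\ c_{k-1}\tau_j,\ \mathcal S_j^p\big),$$

where $\mathcal S_j^p$ means $p$ consecutive copies. Since $\sum_ic_i=(k^2-1)/3$, the entries of $\mathcal S_j$ sum to $\tau_j$. Its length is at most $(k(p+1))^j$. We fix $k$ so large that

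$$k\ge p,\qquad\frac\Lambda{\Lambda-1}+\frac{2kp}\Lambda\le\frac32,\qquad2\le\Lambda^{\nu/2},\qquad k(p+1)\le\Lambda^{(1+\nu)/2}. \tag{8}$$

> **Algorithm 1: Gradient descent with recursive learning rates**
>
> Let $\rho_0=c_0Q^{-\nu/2}$, where $c_0$ is a small constant. Repeat the following round.
> 1. Read $\tilde f$ and $\tilde g$ at the current point. Stop if $\|\tilde g\|\le\tilde f/(8Q)$.
> 2. Set $\eta=\rho_0/\|\tilde g\|$. Let $j\ge0$ be the least integer with $\tau_j\ge2\eta\tilde f$.
> 3. For each $h$ in $\mathcal S_j$, in order, take a gradient step with learning rate $\eta h/\tau_j$.

The main difficulty is that long steps amplify the error of the quadratic approximation. By (3), that error is bounded by $\|u\|_H^2$, which the short steps make small before each long one. The proof is in Appendix B.

**Theorem 5.1 (Upper bound).** *On every instance and with every $\omega$-accurate oracle, Algorithm 1 takes steps of length at most $1/2$ and keeps $f(x^t)\le2f(x^0)$. For every $x^*$ with $\|x^0-x^*\|\le K$ and every $0<\varepsilon\le f(x^0)$, it reaches a point satisfying (1) within*

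$$O\left(Q^\nu K^{3/2}\sqrt{\frac1\delta+\log\frac{f(x^0)}\varepsilon}\right)$$

*iterations.*

The hidden constant grows quickly as $\nu\to0$, and we do not claim that the dependence on $\log(1/\varepsilon)$ is optimal. For separable data, the results take a simple form.

**Corollary 5.2 (Separable data).** *On $m$ examples with margin $\gamma$, Algorithm 1 started at $0$ reaches loss $\varepsilon\le1/2$ in $O(\gamma^{-3/2-\nu}\log^{2+\nu}(m/\varepsilon))$ iterations.*

*Conversely, for small $\gamma$ there are $O(\log^2(1/\gamma))$ examples with margin $\gamma$, and a $\gamma^b$-accurate oracle, on which every run from $0$ with steps of length at most $1$ needs $\gamma^{-3/2+\nu}$ iterations to bring the average loss below $0.15$.*

*Proof.* For the first claim, take $\delta=1$, additive error $\varepsilon/2$, and $K=C\gamma^{-1}\ln(4m/\varepsilon)$. A multiple of the separator of norm $K$ then has loss at most $\varepsilon/4$. For the second, apply Theorem 4.1 with $\delta=0.1$ and $K=2/\gamma$, and note that $1.2\,\ell(2)>0.15$. ∎

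## Appendix A. Missing Proofs from Section 4

### A.1 Common setup

Set $B=(2b+4)\ln Q$ and $S=1/(4\sigma'(20))$. Take an integer $q=\Theta(B)$, and $d$ and $\lambda_j$, as in Lemma 3.2. Thus $d=\Theta(\ln^2Q)$. Both instances have coordinates $u,v_1,\dots,v_d$. We write

$$a_j=\tfrac12\sqrt{\lambda_j},\qquad z_j=a_jv_j,\qquad\zeta=\omega Q^{-2},\qquad\phi_j=\ln\max\{1,|v_j|/\zeta\}.$$

In a region $\mathcal R$, specified for each instance, the gradient will have the form

$$\partial_{v_j}f=\kappa\lambda_js_jv_j,\qquad-\partial_uf=\Theta(\kappa d/Q). \tag{9}$$

Here $0<s_j\le S$, and $\kappa$ does not depend on $j$ and lies between $\Omega(1)$ and $O(q)$. In particular, $\|\nabla f\|\ge1/Q$ on $\mathcal R$. We put $h_t=\kappa\eta_t$.

On $\mathcal R$, the oracle reports $2\kappa\zeta$ in place of $\partial_{v_j}f$ whenever $|v_j|<\zeta$. The resulting error is $O(\kappa\zeta\sqrt d)\le\frac\omega4\|\nabla f\|$. Outside $\mathcal R$ the oracle is exact.

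Every step taken from $\mathcal R$ satisfies (7). If $|v_j|\ge\zeta$, this follows from (9). If $|v_j|<\zeta$, then $\phi_j=0$, and we use $s_j=1$ in (7). For $h<1$ the right side of (7) is then nonpositive. For $h\ge1$ the new coordinate has absolute value at least $(2h-1)\zeta\ge|1-h\lambda_j|\zeta$.

**Lemma A.1.** *Suppose that $x^0,\dots,x^{T-1}\in\mathcal R$ and that the hypotheses of Lemma 3.2 hold. Suppose also that steps which each increase $u$ by $O(\ln Q)$ increase it by at least $K/5$ in total. Then $T>KQ^{1/2-\nu}=Q^{-\nu}K^{3/2}\delta^{-1/2}$.*

*Proof.* By (9), $u^{t+1}-u^t=\Theta(h_td/Q)$. Each of the specified steps therefore has $h_t=O(Q\ln Q/d)\le Q$, and their values $h_t$ sum to $\Omega(KQ/d)$. Since $h^\alpha\ge hQ^{\alpha-1}$ for $h\le Q$, Lemma 3.2 gives

$$KQ^\alpha/d=O\big(B(q^{3/2}T+Q^\alpha)\big).$$

As $Bd=o(K)$, we obtain $T\ge KQ^\alpha/\mathrm{polylog}(Q)>KQ^{1/2-\nu}$. ∎

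### A.2 Proof of Theorem 4.1

Use the $2d$ rows $(\gamma,\pm a_je_j)$, so that

$$f(u,v)=\sum_{j=1}^d\big[\ell(\gamma u+z_j)+\ell(\gamma u-z_j)\big].$$

The margin is $\gamma$. Let $x^*=(K,0)$ and $\mathcal R=\{0\le u\le K\}$. On $\mathcal R$ we have $d\gamma\sigma(-20)\le-\partial_uf\le2d\gamma$. Thus (9) holds with

$$\kappa=\tfrac12\sigma'(\gamma u),\qquad s_j=\frac1{2z_j}\int_{-z_j}^{z_j}\frac{\sigma'(\gamma u+w)}{\sigma'(\gamma u)}\,dw,$$

where $s_j=1$ if $z_j=0$. Since $\ln\sigma'$ is $1$-Lipschitz,

$$|\ln s_j|\le|z_j|,\qquad s_j|z_j|\ge1-e^{-|z_j|}. \tag{10}$$

Let $T$ be the first time that $u\ge K/2$. Before then, convexity and (4) give

$$f(x^t)\ge2d\,\ell(\gamma u^t)>(1+2\delta)f(x^*).$$

If $T>Q^2$ we are done. Otherwise $|v_j^t|\le Q^2$ for $t\le T$, and so $\phi_j^t\le B$.

It remains to check the condition on $s_j$. Suppose that $h\ge q^3$, $h\lambda_j\ge1/q$ and $|v_j|\ge\zeta$. The step has length at most $1$, so $h\lambda_js_j|v_j|\le1$. Therefore

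$$s_j|z_j|\le\frac1{2h\sqrt{\lambda_j}}\le\frac1{2q}.$$

By (10), $|\ln s_j|\le|z_j|\le1/q$. Lemma A.1 now applies. ∎

### A.3 Proof of Theorem 4.2

**The instance.** Let $Y$ be the least even integer exceeding $Q^{3b+2}$, and let $\beta_i=(i-\frac12)/q$. In coordinates $(u,y,v)$, use the following rows:

- $m_0=\lceil2qd/\ell(20)\rceil$ copies of $(\gamma,0,0)$;
- the rows $(0,\beta_i/Y,\pm a_je_j)$ for $1\le i\le qY/2$ and $1\le j\le d$.

They have norm at most $1$ and are separated by $(1,1,0)$. Let $x^0=(0,Y,0)$ and $x^*=(K,Y,0)$. When $y=Y$,

$$f=m_0\ell(\gamma u)+\sum_j\psi(z_j),\qquad\psi(z)=\sum_{i=1}^{qY/2}\big[\ell(\beta_i+z)+\ell(\beta_i-z)\big].$$

The function $\psi$ is even and convex, and $\psi(0)\le2\sum_ie^{-\beta_i}\le2q$. Hence $f(x^0)=O(qd)$ and $f(x^*)\le2m_0\ell(\gamma K)$. By (4),

$$f>(1+2\delta)f(x^*)\qquad\text{whenever }y=Y\text{ and }0\le u\le K/2. \tag{11}$$

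Next, $\psi''(z)=\sum_{i=1-qY/2}^{qY/2}\sigma'(z+\beta_i)$. The function $\sigma'$ is unimodal, with integral $1$ and maximum $1/4$. So the sum over all integers $i$ is within $1/4$ of $q$. For $|z|\le Y/4$, the omitted terms total at most $2qe^{-Y/4}$. Thus

$$|\psi''(z)-q|\le\tfrac12\qquad\text{for }|z|\le Y/4. \tag{12}$$

In particular, $\psi(z)\ge\frac q4\min\{|z|,Y/4\}^2$. At any point with $y=Y$ and $f\le Q^bf(x^0)$, it follows that

$$|z_j|\le Q^b,\qquad|v_j|\le Q^{b+1},\qquad\phi_j\le B. \tag{13}$$

**The oracle.** Let $\mathcal R=\{0\le u\le K,\ y=Y,\ f\le Q^bf(x^0)\}$. By (12) and (13), equation (9) holds on $\mathcal R$ with $\kappa=q/4$ and $|\ln s_j|\le1/q$. Also, on $\mathcal R$,

$$|\partial_yf|\le\frac2Y\sum_{i,j}\beta_i\,\sigma(|z_j|-\beta_i)=O(qdQ^{2b}/Y)\le\frac\omega4\|\nabla f\|.$$

In addition to the rounding of Section A.1, let the oracle report $0$ for $\partial_yf$ on $\mathcal R$. It is then $\omega/2$-accurate.

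Let $T$ be the first time that $u\ge K/2$ or $f>Q^bf(x^0)$. Up to time $T$, the coordinate $y$ equals $Y$ and $u$ is nondecreasing. By (11), it suffices to bound $T$ from below.

**Hidden examples.** Put $r=(4b+8)\ln Q$ and $m_1=\lceil Q^{b+1}\rceil$. For $W\in[r,K/2]$, form a second instance $f_W$ by adding $m_1$ copies of the row $(-\frac12,\frac W{2Y},0)$. When $y=Y$,

$$f_W=f+m_1\,\ell\big((W-u)/2\big).$$

On $\mathcal R\cap\{u\le W-r\}$, the added examples contribute at most $m_1e^{-r/2}\le2\omega Q^{-3}$ to the loss and to the gradient norm. On that set $f\ge1$ and $\|\nabla f\|\ge1/Q$. So $f_W$ has an $\omega$-accurate oracle that gives the same answers there as the oracle for $f$. On the other hand, if $y=Y$ and $u\ge W$, then

$$f_W\ge m_1\ln2>Q^bf_W(x^0).$$

Say that the run on $f$ *jumps over* $W$ if $u^t+r\le W\le u^{t+1}$ for some $t<T$. In that event, the run on $f_W$ with the same randomness has the same iterates through time $t+1$, and it violates the loss bound of Definition 2.1. So each fixed $W$ is jumped over with probability at most $0.1$.

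Let $\Delta_t=\min\{u^{t+1},K/2\}-u^t$. The set of $W$ that are jumped over has measure

$$J=\sum_{t<T}\max\{\Delta_t-r,0\}.$$

Thus $\mathbb EJ\le K/20$, and $\Pr[J>K/8]\le0.4$. The rule is also stable on $f$. With probability at least $1/2$, therefore, $J\le K/8$ and the loss never exceeds $Q^bf(x^0)$.

Assume this event, and assume $T<\infty$, since otherwise we are done. Then $\sum_{t<T}\Delta_t=K/2$. The steps with $\Delta_t>2r$ account for at most $2J\le K/4$ of this sum. After also discarding the last step, the steps with $u^{t+1}-u^t\le2r$ cover at least $K/4-2r\ge K/5$. By (13), $\phi_j^t\le B$ for all $t\le T$. Lemma A.1 completes the proof. ∎

## Appendix B. Missing Proofs from Section 5

Write $\mathcal S_j=(h_0,\dots,h_{N-1})$ and $R_t=\sum_{s\ge t}h_s$. Let $P_j(\lambda)=\prod_t(1-h_t\lambda)$. Let $P_{<t}$ and $P_{>t}$ be the products over the steps before and after $t$. Put $L=4^k\Lambda$. We use the standard facts $1\le c_i\le k^2/4$ and $\prod_ic_i=4^{k-1}/k^2$.

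### B.1 Polynomial bounds

**Lemma B.1.** *For $\lambda\in[0,1]$:*

1. *$|P_j(\lambda)|\le1/(1+\tau_j\lambda)$.*
2. *$|P_{<t}(\lambda)|\le L$. This remains true if the first copy of $\mathcal S_{j-1}$ is deleted from $\mathcal S_j$.*
3. *$|P_{>t}(\lambda)|\le L/(1+R_t\lambda)$.*

*Proof.* For $y=\sin^2\varphi$, we first show

$$\prod_{i=1}^{k-1}(1-c_iy)=\Big(\frac{\sin k\varphi}{k\sin\varphi}\Big)^2\le\frac1{1+(k^2-1)y/3}. \tag{14}$$

The equality follows by comparing roots and values at $y=0$. The inequality says that $k^2/\sin^2k\varphi-1/\sin^2\varphi\ge(k^2-1)/3$. The left side equals $\sum_{i=1}^{k-1}\sin^{-2}(\varphi+\pi i/k)$. For $|\varphi|<\pi/k$ this sum is convex and even, so it is at least its value $(k^2-1)/3$ at zero. For $\pi/k\le\varphi\le\pi/2$, the left side is at least $k^2-k^2/4$.

We prove (1) by induction. The case $j=0$ is clear. Put $y=\tau_j\lambda$. If $y\le1$, multiply (14) by the bounds for the $kp$ copies of $\mathcal S_j$. If $y\ge1$, our choice of $p$ gives

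$$|1-c_iy|\,|P_j(\lambda)|^{p-1}\le\frac{k^2y}{2^{p-2}y}\le1. \tag{15}$$

Pair each long step with $p-1$ copies of $\mathcal S_j$. At least $p$ copies remain, and $(1+y)^p\ge2k^2(1+y)\ge1+\Lambda y$. This proves (1).

For (2), decompose the prefix into maximal complete blocks and single steps $c_i\tau_l$. The single steps of level $l$ come from one copy of $\mathcal S_{l+1}$. Each is directly preceded by at least $p-1$ complete copies of $\mathcal S_l$, even after the stated deletion.

If $\tau_l\lambda\ge1$, these steps are absorbed by (15). If $\tau_{l+1}\lambda\le1$, their factors lie in $[0,1]$. At most one level remains, and it contributes at most $\prod_ic_i\le4^k$. The unused complete blocks contribute at most $1$.

For (3), the case of the last step is clear. Otherwise, let $l$ be the largest level whose final copy $\mathcal S_l$ lies entirely after $t$. Then $t$ lies in the final copy of $\mathcal S_{l+1}$, so $R_t\le\Lambda\tau_l$. Argue as for (2), pairing each single step with the $p-1$ copies that follow it. The final copy of $\mathcal S_l$ is unused. Hence $|P_{>t}|\le4^k/(1+\tau_l\lambda)\le L/(1+R_t\lambda)$. ∎

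### B.2 Main lemma on perturbed blocks

Put $D=8L^2\Lambda$ and $E=2D(2+\ln\Lambda)$.

**Lemma B.2 (Robustness).** *Let $\theta>0$ be sufficiently small in terms of $k$. Let $0\preceq H\preceq I$ and $\rho>0$. Suppose that $v_{t+1}=(I-h_tH)v_t+h_t\xi_t$ along $\mathcal S_j$, where*

$$\|v_0\|\le\rho,\qquad\|\xi_t\|\le\theta2^{-j}\Big(\frac{D\rho}{\tau_j}+\frac{\|v_t\|_H^2}\rho\Big).$$

*Then:*

- *(a) $\|v_t\|\le4L\rho$ for all $t\le N$;*
- *(b) $\tau_j\sum_{t<N}(h_t/R_t)\|v_t\|_H^2\le2^jE\rho^2$;*
- *(c) $\|(I+\tau_jH)(v_N-P_j(H)v_0)\|\le\chi\rho$, where $\chi=2LE\theta$.*

*Proof.* By scaling, assume $\rho=1$. We have $\sum_th_t/R_t\le1+\ln\tau_j$, because $h_t/R_t\le\ln(R_t/R_{t+1})$ before the last step. By Lemma B.1(3), the left side of (c) is at most $L\tau_j\sum_t(h_t/R_t)\|\xi_t\|$. Given (b), this is at most

$$L\theta2^{-j}\big(D(1+j\ln\Lambda)+2^jE\big)\le\chi.$$

So (b) implies (c). We prove (a) and (b) by induction. The case $j=0$ is immediate.

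Consider $\mathcal S_{j+1}$. Write $\tau=\tau_j$ and $\|w\|_+=\|(I+\tau H)w\|$. Then

$$\|w\|\le\|w\|_+,\qquad\tau\|w\|_H^2\le\|w\|_+^2,\qquad\|(I-c_i\tau H)w\|\le c_i\|w\|_+.$$

The induction hypothesis applies to the first copy of $\mathcal S_j$. By (c) and Lemma B.1(1), its output has $\|\cdot\|_+$-norm at most $1+\chi\le2$.

Let $w_t$ be the continuation of this output with all later $\xi_t$ set to zero. By Lemma B.1(2), $\|w_t\|_+\le2L$, and so $2\|w_t\|_H^2\le D/(\Lambda\tau)$. The difference $e_t=v_t-w_t$ starts at zero and obeys the same recurrence as $v_t$, with

$$\|\xi_t\|\le\theta2^{-j}\Big(\frac D{\Lambda\tau}+\|e_t\|_H^2\Big).$$

We follow $e_t$ through the rest of the block.

- If a copy of $\mathcal S_j$ starts with $\|e\|\le1/\Lambda$, the induction hypothesis applies to it with $\rho=1/\Lambda$. Its output satisfies $\|e'\|_+\le\|e\|+\chi/\Lambda$.
- If a step $c_i\tau$ starts with $\|e\|_+\le1/\Lambda$, its output satisfies $\|e'\|\le c_i(\|e\|_++\theta(D+1)/\Lambda)\le c_i(\|e\|_++\chi/\Lambda)$.

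Every step $c_i\tau$ directly follows a copy of $\mathcal S_j$. Inductively, all these norms are at most $4^kk(p+1)\chi/\Lambda$. For small $\theta$ this is at most $1/\Lambda$, so both estimates apply throughout. After the first copy we thus have $\|v_t\|\le2L+4L/\Lambda\le4L$. This proves (a).

For (b), the first copy has $R_t\ge(\Lambda-1)\tau$, so it contributes at most $\frac\Lambda{\Lambda-1}2^jE$. Afterwards we use $\|v_t\|_H^2\le2\|w_t\|_H^2+2\|e_t\|_H^2$:

- The terms in $w_t$ contribute at most $D(1+(j+1)\ln\Lambda)$.
- In each later copy, the terms in $e_t$ contribute at most $2\Lambda\cdot2^jE/\Lambda^2$, since $R_t$ is at least its value within that copy.
- At each step $c_i\tau$, the term in $e_t$ contributes at most $2/\Lambda$.

By (8), the total is at most $\frac322^jE+D(2+(j+1)\ln\Lambda)\le2^{j+1}E$. ∎

### B.3 Block update lemma

**Lemma B.3 (Block update).** *There are constants $c,C>0$ such that the following holds. Let $g=\nabla f(x)\ne0$, $\eta>0$, $\rho=\eta\|g\|$ and $\tau=\tau_j\ge\eta f(x)$. Assume $2^j\rho\le c$ and $\omega\tau^2\le c$. Run gradient descent from $x$ with learning rates $\eta h_t/\tau$, ending at $x'$.*

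*Then every iterate is within $C\rho$ of $x$. For some $a\in[0,1]$,*

$$\|\nabla f(x')\|\le(a+0.01)\|g\|,\qquad f(x')\le f(x)-(a^2-0.01)\rho\|g\|. \tag{16}$$

*Moreover, for every $z$,*

$$\|x'-z\|^2\le\|x-z\|^2-2\eta\big(f(x)-f(z)\big)+C\rho\big(2^j\rho+\omega\tau\|x-z\|\big). \tag{17}$$

*Proof.* Multiply $f$ and the oracle by $\eta/\tau$. This preserves (3). The learning rates become $h_t$, and $\rho=\tau\|g\|$. By (2), the Hessian $H$ at $x$ now satisfies $H\preceq I$.

Let $u_t=x^t-x$. Let $\bar u_t$ be the iterates of exact gradient descent from $0$ on the model $\mathcal M(u)=\langle g,u\rangle+\frac12\|u\|_H^2$. Then $\bar u_t=-\pi_t(H)g$, where $\pi_t(\lambda)=(1-P_{<t}(\lambda))/\lambda$. We have $|\pi_t|\le\tau$ for $\lambda\le1/\tau$, and $|\pi_t|\le2L/\lambda$ by Lemma B.1(2). Hence

$$\|\bar u_t\|\le2L\rho,\qquad\|\bar u_t\|_H^2\le4L^2\rho^2/\tau.$$

The difference $v_t=u_t-\bar u_t$ follows the recurrence of Lemma B.2, with $v_0=0$ and $\xi_t=g+Hu_t-\tilde g(x^t)$. While $\|u_t\|\le6L\rho\le1$, inequality (3) gives $\|\nabla f(x^t)\|\le13L\rho$ and

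$$\|\xi_t\|\le8L^2\rho^2/\tau+2\|v_t\|_H^2+13L\omega\rho.$$

Fix $\theta$ small enough for Lemma B.2 and for $\chi\le0.001$. Since $2^j\le\tau$, the last bound implies the hypothesis of that lemma when $c$ is small.

Suppose that $\|u_s\|>6L\rho$ for a first time $s$. Set $\xi_t=0$ for $t\ge s$ and apply (a). This gives $\|u_s\|\le6L\rho$, a contradiction. So every iterate is within $6L\rho$ of $x$, and (a), (b) and (c) hold for the actual run.

Put $\hat g=\nabla\mathcal M(\bar u_N)=P_j(H)g$ and $a=\|\hat g\|/\|g\|$. By (c), $\|u_N\|_H^2=O(\rho^2/\tau)$. Then (3) gives

$$\|\nabla f(x')\|\le(a+\chi+O(\rho))\|g\|.$$

Lemma B.1(1) implies $(1-P_j^2)/(2\lambda)\ge\tau P_j^2$. Diagonalizing $H$, we get $\mathcal M(\bar u_N)\le-\tau\|\hat g\|^2$. Therefore

$$\mathcal M(u_N)=\mathcal M(\bar u_N)+\langle\hat g,v_N\rangle+\tfrac12\|v_N\|_H^2\le-(a^2-\chi-\chi^2)\rho\|g\|.$$

By (3), $f(x')-f(x)$ differs from $\mathcal M(u_N)$ by $O(\rho^2\|g\|)$. This proves (16).

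Finally, using convexity twice and then (3),

$$\langle\nabla f(x^t),x-z\rangle\ge f(x)-f(z)-\langle\nabla f(x^t)-g,u_t\rangle\ge f(x)-f(z)-2\|u_t\|_H^2.$$

By (b), $\sum_th_t\|u_t\|_H^2=O(2^j\rho^2)$. Substitute these bounds into

$$\|x'-z\|^2=\|x-z\|^2+\|u_N\|^2-2\sum_th_t\langle\tilde g(x^t),x-z\rangle.$$

The oracle errors add at most $26L\omega\tau\rho\|x-z\|$. Undoing the scaling gives (17). ∎

### B.4 Proof of Theorem 5.1

Let $x_i$ be the point at the start of round $i$, and let $g_i=\nabla f(x_i)$. In this proof, $\eta_i$ denotes the value of $\eta$ in round $i$.

By the stopping test, every executed round has $2\eta\tilde f\le16\rho_0Q\le Q$. Thus $\tau_j\le\Lambda Q$, and $2^j\le\Lambda Q^{\nu/2}$ by (8). Also, $\rho=\eta_i\|g_i\|$ is within one percent of $\rho_0$. So Lemma B.3 applies when $c_0$ is small.

Define $\Gamma_i=f(x_i)-f(x^*)$ and $\Psi_i=\Gamma_i+\frac12\rho_0\|g_i\|$. By (16),

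$$\Psi_{i+1}-\Psi_i\le\big(-0.99a^2+a/2-0.48\big)\rho_0\|g_i\|\le-\tfrac13\rho_0\|g_i\|. \tag{18}$$

**Stability.** By (18) and (2), $f(x_i)\le(1+\rho_0)f(x^0)$. Within a round, the iterates stay at distance $O(\rho_0)$ from $x_i$, and $\ln f$ is $1$-Lipschitz. For small $c_0$, this gives the stated bounds on the step length and the loss.

**Number of rounds.** Let $\mathcal L=\ln\frac{2f(x^0)}{\delta f(x^*)+\varepsilon}$. Since $f(x^*)\ge e^{-K}f(x^0)$, we have $\mathcal L\le3K$.

Suppose that $x_0,\dots,x_{N-1}$ all violate (1) and lie within $2K$ of $x^*$. For these points, convexity gives

$$\|g_i\|\ge\frac{\Gamma_i}{2K}\ge\frac{f(x_i)}{4Q},$$

so the algorithm does not stop at them. It also gives $\Psi_i\le3K\|g_i\|$. By (18),

$$\Psi_{i+1}\le\Big(1-\frac{\rho_0}{9K}\Big)\Psi_i. \tag{19}$$

Since $\Psi_0\le2f(x^0)$ and $\Psi_{N-1}>\delta f(x^*)+\varepsilon$, we get

$$N\le1+9K\mathcal L/\rho_0\le28K^2/\rho_0.$$

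For small $c_0$ and large $K$, the last term of (17) with $z=x^*$ is at most $\rho_0/28$. Summing (17) yields

$$\|x_N-x^*\|^2+2\sum_{i<N}\eta_i\Gamma_i\le2K^2. \tag{20}$$

So $x_N$ is also within $2K$ of $x^*$. By induction, there is a first $N$ such that $x_N$ satisfies (1), and all these bounds hold for it.

**Number of steps.** Assume $N\ge1$. By (8), round $i$ has at most

$$\tau_j^{(1+\nu)/2}=O\Big(Q^{\nu/2}\big(1+\sqrt{\eta_i\Gamma_i}+\sqrt{\eta_if(x^*)}\big)\Big)$$

steps. We sum the three terms separately.

- Since $\ln2\le\mathcal L\le3K$, we have $N=O(K^{3/2}\sqrt{\mathcal L}/\rho_0)$.
- By (20) and Cauchy–Schwarz, $\sum_i\sqrt{\eta_i\Gamma_i}\le K\sqrt N=O(K^{3/2}\sqrt{\mathcal L/\rho_0})$.
- We have $\eta_i\le6\rho_0K/\Psi_i$ and $\Psi_{N-1}>\delta f(x^*)$. By (19), $\sum_i\sqrt{\eta_if(x^*)}$ is bounded by a geometric series with sum $O((K/\rho_0)\sqrt{\rho_0K/\delta})$.

Since $1/\rho_0=O(Q^{\nu/2})$, the total is $O(Q^\nu K^{3/2}\sqrt{\delta^{-1}+\mathcal L})$. Finally, $\mathcal L\le\ln(2f(x^0)/\varepsilon)$, which gives the stated bound. ∎
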